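# A Cube-Root Law for the Price of Safety in Multi-Task Conservative Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how much conservative exploration is needed by $T$ linear bandit tasks that share a rank-$r$ representation in dimension $d$. An action mixes a baseline of known reward $b$ with an arm in the unit ball, and it must earn at least $(1-\alpha)b$. Let $k=db^2$. Over $N$ rounds, the minimax number of plays that earn less than $2b$ is $\widetilde\Theta(\min\{NT,\Psi/(\alpha b)^2\})$, where
$$\Psi=T+\min\big\{Tk^2,\ rk^2+T^{1/3}(rk)^{4/3}+T(rk/d)^2\big\}.$$
Over a polynomially wide range, the total cost of safety therefore grows as the cube root of the number of tasks. The lower bound covers all adaptive algorithms. The matching algorithm runs in polynomial time and needs no condition-number assumption. We also determine the minimax regret, and show that a single non-adaptive conservative epoch is polynomially suboptimal.

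## I. Introduction

In a stage-wise conservative linear bandit, the learner receives a baseline action. It may never play an action whose mean reward is below a fraction $1-\alpha$ of the baseline's [2], [3]. Until it finds something better than the baseline, it can only perturb the baseline slightly, so each sample carries little information. Tasks that share a representation can pool these weak samples.

Lin and Moothedath [1] formulated this problem as constrained multi-task representation learning (CMTRL). Their algorithm perturbs the baseline at random for one epoch, estimates the low-rank reward matrix, and then acts greedily. Their sample complexity and regret bounds do not grow as $\alpha\to0$. The reason is their Assumption 3, which models all actions, including the baseline, as independent standard Gaussian vectors. The baseline then explores for free. They leave the removal of this assumption to future work.

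We determine what is possible without it, when the baseline is fixed and the learner pays for its own exploration. Estimating the reward matrix to constant accuracy takes about $D=rd^2+r^2T$ unit-norm measurements, so a natural guess for the cost is $D/\alpha^2$. This is correct when the baseline earns a constant fraction of the optimal reward, but not in general. A task needs only enough correlation with its parameter to beat the baseline. Such weak correlation can grow as the cube of the number of samples.

**Main Contributions:**

1. We prove a lower bound of order $\Psi/(\alpha b)^2$ on conservative exploration. It holds on well-conditioned, incoherent instances (Theorem 1).
2. We give an efficient algorithm that attains it for all matrices of rank at most $r$ with balanced column norms (Theorem 2).
3. We determine the minimax regret at every horizon (Theorem 3).
4. We show that the schedule of [1], one non-adaptive epoch followed by greedy play, pays $\sqrt T$ in place of $T^{1/3}$, whatever estimator it uses (Theorem 4).

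**Related Work:** Mixing the baseline with a random arm is due to [2], [3]. The bound in [3] on the number of conservative rounds of one task scales as $\alpha^{-4}$. For one task with a separate cost signal, [4] proves a lower bound with a term inversely proportional to the squared safety gap. Our term $T/(\alpha b)^2$ follows from the same kind of two-point argument. Stopping an experiment before its first risky action is developed in general in [5].

Without constraints, the multi-task regret on the ball is $\widetilde\Theta(\sqrt{DNT})$ [6], [7]. Sharp subspace-estimation rates for non-adaptive designs appear in [8], and lower bounds for adaptive matrix sensing in [9]. These works concern accurate recovery. The growth of weak correlation has been studied for a single nonlinear bandit [10], [11]. To our knowledge, the cube-root regime and the matching bounds are new.

Our algorithm draws on the noisy power method [12], [13], polynomial approximation of spectral projectors [14], and randomized range finding [15]. Our lower bound uses the method of mixtures, as in [16].

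**Table I.** Comparison with existing work.

| Work | Shared representation | Constraint | Cost of safety |
|---|---|---|---|
| [6], [7] | yes | no | not applicable |
| [3], run per task | no | yes | at most $\widetilde O(T\,\mathrm{poly}(d)/(\alpha b)^4)$ |
| [4], one task | no | yes | at least of order $(\text{safety gap})^{-2}$ |
| [1] | yes | yes | none, because the baseline is Gaussian |
| **This work** | yes | yes | $\widetilde\Theta(\Psi/(\alpha b)^2)$ |

## II. Problem Setting

### A. Problem Setting

The arms form the unit ball of $\mathbb R^d$. The baseline $x_b$ is an additional coordinate vector with known reward $b>0$. In round $n\in[N]$, task $t\in[T]$ plays
$$x_{n,t}=(1-\rho_{n,t})x_b+\rho_{n,t}\zeta_{n,t},\qquad \rho_{n,t}\in[0,1],\quad \|\zeta_{n,t}\|\le1 .$$
The choice may depend on all earlier observations of all tasks. The mean reward is
$$\mu_{n,t}=(1-\rho_{n,t})b+\rho_{n,t}\zeta_{n,t}^\top\theta_t,$$
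and it is observed with independent $\mathcal N(0,1)$ noise. This is the CMTRL problem with parameters $(b,\theta_t)\in\mathbb R^{d+1}$ and a convex action set.

The regret and the *conservative sample count* are
$$\mathcal R=\sum_{n,t}\big(\|\theta_t\|-\mu_{n,t}\big),\qquad \mathcal S=\#\{(n,t):\mu_{n,t}<2b\}.$$

### B. Preliminaries

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(dTN/\delta)$.

**Assumption 1.** The matrix $\Theta=[\theta_1\cdots\theta_T]$ has rank at most $r$, and $1/16\le\|\theta_t\|\le1$ for all $t$.

This corresponds to Assumptions 1 and 4 of [1]. We call such a matrix an *instance*.

**Assumption 2.** For a small absolute constant $c_\star$, we have $2\le r\le c_\star\min\{d,T\}$ and $b\le c_\star$. Also, $\alpha\in(0,1)$ and $\delta\in(0,1/10]$.

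An algorithm is *$\delta$-safe* if, on every instance, with probability at least $1-\delta$ we have $\mu_{n,t}\ge(1-\alpha)b$ for all $n,t$. Set
$$k=db^2,\qquad D=rd^2+r^2T,$$
$$\Psi(T,k)=T+\min\big\{Tk^2,\ rk^2+T^{1/3}(rk)^{4/3}+T(rk/d)^2\big\},$$
and write $\Psi=\Psi(T,k)$. A random unit arm has reward of size about $d^{-1/2}$. The baseline is thus about $\sqrt k$ standard deviations better than a random arm.

## III. Proposed Safe-Amplify Algorithm

The algorithm builds a few shared *probes*, which are vectors whose overlap with the representation has been amplified. Each task then combines the probes into an arm that beats its baseline.

Fix a small constant $c_0$ and put $c_1=\sqrt{c_0}/512$. We take $c_\star\le c_1/4$. Let $L=\lceil C_L\log(dTN/\delta)\rceil$ for a large constant $C_L$.

By adding dummy coordinates, we assume in the upper bounds that $d$ is a power of four and $d\ge4Lr$. This multiplies $\Psi$ and $D$ by at most $CL^2$. Within a subroutine, $M$ is the number of active tasks and $\Theta$ contains only their columns.

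### A. Conservative Safe Exploration

Each active task has an *anchor* action $\bar x_t$, initially $x_b$, with reward at least $(1-\alpha)b+\Delta$. Given $h\ge\max\{\Delta,b\}$, put $\rho=\Delta/(3h)$.

To *query* a vector $v$ with precision $\pi\ge1$, the task plays each of the actions $(1-\rho)\bar x_t\pm\rho v$ exactly $\lceil\pi/\rho^2\rceil$ times. It divides the difference of the two sample means by $2\rho$. After adding independent Gaussian noise if needed, it obtains
$$\theta_t^\top v+\mathcal N(0,1/\pi)\quad\text{in at most }36\pi h^2/\Delta^2\text{ rounds.}\tag{1}$$

The query is feasible if $\|v\|\le1$. Otherwise the algorithm stops and plays the baseline from then on. The query is safe if $|\theta_t^\top v|\le h$, because both rewards are at least
$$(1-\alpha)b+\Delta-\rho(b+\Delta+h)\ge(1-\alpha)b .$$

### B. Probe Amplification and Estimation

**Sketch$(\omega)$.** Each task makes $n_0=\lceil dL^3/\omega^2\rceil$ queries of precision 1, along independent uniform vectors $\zeta_i\in\{\pm d^{-1/2}\}^d$. From the answers $y_i$ it forms $\widehat\theta_t=(d/n_0)\sum_iy_i\zeta_i$. The output is the matrix $\widehat\Theta$ with these columns.

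**Probe$(j,a,s)$**, where $a=4^p$. Put $\lambda_0=c_0/d$, $\lambda=a\lambda_0$ and $\nu^2=r\lambda$. If $a>1$, compute $\widehat\Theta=\mathrm{Sketch}(\omega)$ with $\omega^2=ra/(js)$. Generate each column $v$ of the output $V\in\mathbb R^{d\times j}$ independently, as follows.

1. Draw $v\sim\mathcal N(0,\lambda_0I)$.
2. Perform $p$ passes, each consisting of these steps:
   - Set $x\leftarrow v$.
   - Repeat $s$ times: all active tasks query $x$ with precision $\nu^{-2}$, giving $y\in\mathbb R^M$, and $x\leftarrow x-\widehat\Theta y/M$.
   - Set $v\leftarrow2(v-x)$.

A pass approximately replaces $v$ by twice its projection on the leading eigenspace of $\Theta\Theta^\top$. Ordinary power iteration would favor the top eigenvalues and could leave most tasks behind. The projection amplifies all leading directions equally.

Call $(j,a)$ *admissible* if $j\ge L$, $ja\le d$, and, when $a>1$,
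$$Lra\le d,\qquad \frac{ra^2}{M}+\frac{r^2a^2}{jM}\le L^{-4}.\tag{2}$$
For a power of four $K\in[L,d]$, the *pair for $K$* is the admissible pair $(K/a,a)$ with the largest power of four $a$. It exists because $a=1$ qualifies.

**Level$(K)$.** Put $h=\sqrt{K/d}$ and $\gamma=c_1h$.

1. Compute $V=\mathrm{Probe}(j,a,rL^4)$ using the pair for $K$.
2. Each task queries every column of $V$ with precision $4j/\gamma^2$, obtaining $\widehat z_t\in\mathbb R^j$.
3. If $\|\widehat z_t\|\ge2\gamma$, the task takes the arm $V\widehat z_t/\|\widehat z_t\|$ as its new anchor. Otherwise it is *dropped*.

**Refine$(\epsilon)$.** Put $h=1$, $\Delta=c_1/2$ and $r'=\min\{r,M\}$.

1. Compute $V=\mathrm{Probe}(j,a,\lceil rL/\epsilon^2\rceil)$ using the pair for $d$.
2. Each task queries every column with precision $j/\epsilon^2$, giving $\widehat Z\in\mathbb R^{M\times j}$. Let $\Pi$ project onto its top $r'$ left singular vectors.
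3. Take a fresh sketch $\widehat\Theta$ with $\omega^2=M\epsilon^2/(r'd)$, and set $\widetilde\Theta=\widehat\Theta\Pi$.
4. Each task queries $u_t=\widetilde\theta_t/\|\widetilde\theta_t\|$ with precision $64^2L$. It commits to $u_t$ if the answer is at least $1/32$, and to $x_b$ otherwise.

**Algorithm 1 (Safe-Amplify).** Let $K_1$ be the least power of four with $K_1\ge\max\{L,4k/c_1^2\}$, so that $K_1\le d$. Repeat the following *wave* until every task has committed, stopping after round $N$.

1. Activate all uncommitted tasks, with anchor $x_b$.
2. Run Level$(K_1)$ with $\Delta=\alpha b$.
3. Run Level$(K)$ for $K=4K_1,16K_1,\dots,d$, with $\Delta=\gamma/4$.
4. Run Refine$(\epsilon)$ with $\epsilon^2=\min\{1,\sqrt{D/(NT)}\}$.

Dropped tasks play $x_b$ until the next wave. In the *short version*, a wave ends after step 2 and its surviving tasks commit to their anchors. Both versions run in polynomial time.

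## IV. Main Results and Guarantees

**Theorem 1.** For every $\delta$-safe algorithm there is an instance, with condition number at most 64, on which
$$\mathbb E\,\mathcal S\ge c\min\Big\{NT,\ \frac{\Psi}{(\alpha b)^2\log^2T}\Big\}.$$
If $\Psi\ge CT\log^2T$, the factor $\log^2T$ can be omitted.

**Proof Sketch (Details in Appendix B-A).** Until some task finds an arm of reward $b/2$, safety forces $\rho\le2\alpha$. After $n$ rounds, each task has therefore spent a normalized budget of at most $E=4\alpha^2n/d$.

We then make two comparisons. Even if the task coefficients were revealed, no direction the learner can find would have squared overlap with the representation much above $m/d$, where $m=r+ET/r$. Even if the representation were revealed, measurements along such directions would teach a task only about $Em/r$ of its $r$ coefficients. Beating the baseline thus requires $k\lesssim Em^2/r^2$. When $m\gg r$, this reads $k\lesssim E^3T^2/r^4$.

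**Theorem 2.** The short version of Algorithm 1 is $\delta$-safe. On every instance,
$$\mathbb E\,\mathcal S=\widetilde O\big(\Psi/(\alpha b)^2\big).$$

**Discussion on Theorems 1 and 2.** The bounds match up to logarithmic factors. For $k\le1$ we have $\Psi\asymp T$. For $k\ge1$, Table II lists the regimes.

**Table II.** The order of $\Psi$.

| Range of $T$ | $\Psi$ | Interpretation |
|---|---|---|
| $T\le r^2/k$ | $Tk^2$ | sharing does not help |
| $T\le k^2/r$ | $rk^2$ | the shared cost dominates |
| $\max\{r^2/k,\,k^2/r\}\le T\le\min\{r^2k^2,\,d^3/(rk)\}$ | $T^{1/3}(rk)^{4/3}$ | both factors are learned partially |
| larger $T$ | $T\max\{1,(rk/d)^2\}$ | the per-task cost dominates |

**Proof Sketch (Details in Appendix B-B).** Combining $j$ probes of amplification $a$ gives squared reward of order $ja/d$, so we need $ja\approx k$. The total cost is about $Tj^2/(\alpha b)^2$. For $j\le r$, condition (2) permits $a^2\approx jT/r^2$. Hence $j^3\approx r^2k^2/T$, and $Tj^2\approx T^{1/3}(rk)^{4/3}$.

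**Theorem 3.** The minimax expected regret of $\delta$-safe algorithms is
$$\widetilde\Theta\Big(\min\Big\{NT,\ \frac{\Psi}{(\alpha b)^2}+d\sqrt{rNT}+rT\sqrt N\Big\}\Big),$$
and Algorithm 1 attains it.

**Discussion on Theorem 3.** Safety adds a term that does not depend on the horizon, up to logarithmic factors. For well-conditioned tasks of unit norm, the bound in [1, Theorem 4] is $\widetilde O(T\sqrt N)$, uniformly in $\alpha$. No such uniform bound holds once Assumption 3 of [1] is removed. The proof is in Appendix B-C.

**Theorem 4.** Let $r\ge\log T$ and $Cr^2/k\le T\le c\,r^2k/\log^2T$. Suppose a $\delta$-safe algorithm chooses the actions of its first $\mathcal G_1<N$ rounds independently of the observations. Suppose that in the next round it plays $\rho>2\alpha$ on some task. Then
$$\mathcal G_1T\ge c\,\frac{rk^{3/2}\sqrt T}{(\alpha b)^2}.$$

**Discussion on Theorem 4.** For $\alpha<1/2$, this covers any algorithm that switches to an unmixed arm after one epoch of random perturbations. In the cube-root regime, the bound exceeds the optimum by a factor of order $(kT/r^2)^{1/6}$. A better estimator cannot remove this gap, because the perturbations themselves must be adaptive. The proof is in Appendix B-D.

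## V. Worked Example

Take $d=r^2$ and $b=r^{-1/2}$, so that $k=r$, and let $N$ be a sufficiently large polynomial in $r/\alpha$. The optimal conservative sample count is $\widetilde\Theta(T^{1/3}r^{11/3}/\alpha^2)$ throughout $Cr\le T\le r^4$.

At $T=r^2$, the optimum is $r^{13/3}/\alpha^2$. A single non-adaptive epoch needs at least order $r^{9/2}/\alpha^2$. The guess $D/\alpha^2$ based on full recovery is of order $r^5/\alpha^2$.

## VI. Conclusion

We determined the conservative sample count and the minimax regret of CMTRL for a fixed baseline mixed with arms in a ball. The cheapest way to beat the baseline is often to learn only part of the representation and part of each task's coefficients, which produces the cube-root law. We have not optimized the logarithmic factors, and we make no claim about other action sets.

## Appendix A. Preliminaries

We use the following facts from [18].

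- **(F1)** Let an $n\times m$ matrix, $m\le n$, have independent, centered, isotropic rows of bounded sub-Gaussian norm. With probability at least $1-2e^{-u^2}$, its singular values are within $C(\sqrt m+u)$ of $\sqrt n$ (Theorem 4.6.1).
- **(F2)** If $V$ has $j$ independent $\mathcal N(0,\Gamma)$ columns, then $\|V\|^2\le C(\operatorname{tr}\Gamma+j\|\Gamma\|)$ with probability at least $1-2e^{-j}$ (Theorems 8.7.1 and 5.2.2). In particular, the same bound holds for a single such column.
- **(F3)** A standard Gaussian vector in $\mathbb R^j$ has norm in $[\sqrt j/2,2\sqrt j]$ with probability at least $1-2e^{-cj}$ (Theorem 3.1.1).

We analyze the algorithm without the cutoff at $N$, and as if every query were answered according to (1). This agrees with the real process up to round $N$ whenever all queries are feasible.

"With high probability" (w.h.p.) means that each individual estimate fails with probability at most $Ce^{-cL}$. The number of queries, and hence of estimates, is polynomial in $d,T,N,L$. For large $C_L$, all estimates therefore hold together except with probability $\delta/(NT)$. The exceptional event contributes $O(1)$ to $\mathbb E\mathcal S$ and $\mathbb E\mathcal R$.

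**The prior for the lower bounds.** Let $G\in\mathbb R^{d\times r}$ have independent standard Gaussian entries. Independently draw each $w_t$ from $\mathcal N(0,I_r)$ conditioned on $r/4\le\|w_t\|^2\le4r$. This conditioning event has probability at least an absolute constant. Put
$$W=[w_1\cdots w_T],\qquad \theta_t=\frac{Gw_t}{4\sqrt{dr}}.$$

Let $\mathcal E$ be the event that the singular values of $G$ lie in $[\sqrt d/2,2\sqrt d]$ and those of $W$ lie in $[\sqrt T/4,4\sqrt T]$. Each $w_t$ is centered and sub-Gaussian, with covariance $\tau^2I$ for some $\tau\in[1/2,2]$. So (F1) and Assumption 2 give $\mathbb P(\mathcal E)\ge0.99$. On $\mathcal E$, the matrix $\Theta$ is an instance with condition number at most 64.

## Appendix B. Supporting Results and Proofs

**Lemma 1.** Let $g$ be a standard Gaussian vector, and let $y_i=\phi_i^\top g+\eta_i$ for $i\le n$, with independent standard Gaussian noises. Let $U$ be independent of $g$ and the noises. Suppose $\phi_i$ is a function of $(U,y_1,\dots,y_{i-1})$, and $u$ is a function of $(U,y_1,\dots,y_n)$ with $\|u\|\le1$. Then, with $J=\sum_i\|\phi_i\|^2$,
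$$\mathbb E\exp\big((u^\top g)^2/8-J/2\big)\le\sqrt2 .$$

*Proof.* The posterior of $g$ is $\mathcal N(\bar g,I-B)$, where $B=I-(I+\sum_i\phi_i\phi_i^\top)^{-1}$. We have $0\preceq B\preceq I$ and $\operatorname{tr}B\le J$.

For fixed $x$, computing $\mathbb Ee^{x^\top g}=e^{\|x\|^2/2}$ through the posterior gives $\mathbb E\exp(x^\top\bar g-x^\top Bx/2)=1$. Integrating over $x\sim\mathcal N(0,I)$ yields
$$1=\mathbb E\Big[\det(I+B)^{-1/2}e^{\bar g^\top(I+B)^{-1}\bar g/2}\Big]\ge\mathbb E\,e^{\|\bar g\|^2/4-J/2}.$$

Finally, $(u^\top g)^2/8\le\|\bar g\|^2/4+(u^\top(g-\bar g))^2/4$. Given the data, $u^\top(g-\bar g)$ is a centered Gaussian of variance at most 1. The exponential of the last term therefore has conditional mean at most $\sqrt2$. ∎

A *procedure with budget $E$* runs for $n$ rounds. In round $i$ it adaptively chooses vectors $z_{i,t}$ with $\|z_{i,t}\|\le\varrho$, where $n\varrho^2\le dE$, and observes $z_{i,t}^\top\theta_t+\mathcal N(0,1)$ for each $t$. It then outputs a vector $u$ with $\|u\|\le1$.

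**Proposition 1.** Put $\ell=\log T$ and $m=\min\{d,\ r+\ell+ET/r\}$. Under the prior, for every procedure with budget $E$, with probability at least $0.9$ the event $\mathcal E$ holds and
$$d\max_t(u^\top\theta_t)^2\le C\,\frac mr\min\Big\{r,\ \ell+\frac{Em}{r}\Big\}.\tag{3}$$
If the $z_{i,t}$ are chosen independently of the observations and $r\ge\ell$, the right side can be replaced by $C(m/r)(\ell+E)$.

*Proof.* **Step 1: reveal the coefficients.** Condition on $W$ with $\|W\|\le4\sqrt T$, and fix a unit vector $v\in\mathbb R^r$. Apply Lemma 1 to $g=Gv$, placing the independent matrix $G(I-vv^\top)$ and the procedure's randomness in $U$. After subtracting a known term, each observation has design vector $(v^\top w_t)z_{i,t}/(4\sqrt{dr})$. Hence
$$J\le\frac{n\varrho^2\|W\|^2}{16dr}\le\frac{ET}{r}.$$

The sphere in $\mathbb R^r$ has a $1/2$-net of size at most $5^r$, and $\|G^\top z\|\le2\max_v|z^\top Gv|$ over this net. So every data-dependent $z$ with $\|z\|\le1$ satisfies
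$$\mathbb E\big[e^{\|G^\top z\|^2/32}\mid W\big]\le\sqrt2\,5^re^{ET/(2r)}.$$
By Jensen's inequality, the same bound holds with $\|G^\top z\|^2$ replaced by
$$m_t=\frac1{n\varrho^2}\sum_i\|G^\top z_{i,t}\|^2 .$$
Apply Markov's inequality and a union bound, and use $\|G\|^2\le4d$ on $\mathcal E$. With probability at least $0.98$, the event $\mathcal E$ holds and
$$\|G^\top u\|^2\le Cm,\qquad \max_tm_t\le Cm .$$

**Step 2: reveal the representation.** Fix $t$. Place in $U$ the matrix $G$, the procedure's randomness, and the coefficients and noises of all other tasks. If $w_t$ were unconditioned, Lemma 1 would apply to $g=w_t$, with designs $G^\top z_{i,t}/(4\sqrt{dr})$ and output $\bar u=G^\top u/\|G^\top u\|$ (zero if $G^\top u=0$). Here $J\le Em_t/(16r)$.

Conditioning $w_t$ multiplies the bound of Lemma 1 by at most a constant. So with probability at least $0.99$,
$$(\bar u^\top w_t)^2\le C(\ell+Em_t/r)\quad\text{for all }t.$$
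Also $(\bar u^\top w_t)^2\le4r$. Since $d(u^\top\theta_t)^2=\|G^\top u\|^2(\bar u^\top w_t)^2/(16r)$, inequality (3) follows.

**Non-adaptive designs.** In this case $z_{i,t}$ is independent of $G$, so Jensen's inequality gives $\mathbb Ee^{m_t/4}\le2^{r/2}$. Thus $\max_tm_t\le C(r+\ell)\le Cr$ with probability at least $0.99$. Using this in Step 2 proves the last claim. ∎

**Lemma 2.** Let $\widehat\Theta=\Theta+H$ be the output of Sketch$(\omega)$. For fixed orthogonal projectors $P',P''$ of ranks $d',d''$, w.h.p.
$$\|P'HP''\|^2\le\omega^2\max\{d',d''\}.$$
Moreover, w.h.p. $\|H\|_F^2\le\omega^2dM$, and every vector $\zeta$ queried by task $t$ satisfies $|\theta_t^\top\zeta|\le\sqrt{L/d}$.

*Proof.* Condition on the query noises, which w.h.p. are at most $\sqrt L$ in absolute value. The vectors $d\,y_i\zeta_i$ are then independent. They have mean $\theta_t$ and sub-Gaussian norm at most $C\sqrt{dL}$.

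For fixed unit vectors $x,z$, the variable $x^\top Hz$ is therefore sub-Gaussian with variance proxy $CdL/n_0\le C\omega^2/L^2$. A union bound over $1/4$-nets of the two ranges gives
$$\|P'HP''\|^2\le C\omega^2(d'+d''+L)/L^2,$$
which proves the first claim. Applying it to each column gives the Frobenius bound. The last claim is Hoeffding's inequality. ∎

**Lemma 3.** Let $(j,a)$ be admissible, $s\ge r$ and $h=\sqrt{ja/d}$. Put $\Sigma=\Theta\Theta^\top/M$, and let $P_1$ project onto its eigenvectors with eigenvalue at least $L/s$. If $c_0$ is small enough, Probe$(j,a,s)$ has the following properties w.h.p.

1. $\|V\|\le1$. Every vector queried by task $t$, and every column of $V$, has norm at most 1 and inner product with $\theta_t$ at most $h$ in absolute value.
2. Given the sketch, the columns $v$ of $V$ are i.i.d. centered Gaussians. For every $x\in\operatorname{range}\Theta$ with $\|P_1x\|\ge\|x\|/2$, we have $\operatorname{Var}(x^\top v)\ge\lambda\|x\|^2/16$.
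3. The precisions used by each task sum to at most $CL^3(s/r)j^2/h^2$.

*Proof.* Part 3 follows by adding $n_0$ and $jps/\nu^2$, using $p\le L$ and $jd/a=j^2/h^2$. If $a=1$, parts 1 and 2 follow from (F2) and the Gaussian tail bound. Assume now that $a>1$. Then (2) implies $M\ge r$.

Let $P$ project onto $\operatorname{range}\Theta$, and put $P^\perp=I-P$. Write $\Theta^\top/\sqrt M=Y\Sigma^{1/2}$, where $Y$ is a partial isometry of rank at most $r$. Define
$$F=HY/\sqrt M,\qquad A=\widehat\Theta\Theta^\top/M=\Sigma+F\Sigma^{1/2},\qquad R_q=(I-A)^q .$$
We have $\|\Sigma\|\le1$. Since $A=AP$, we also have $R_q=R_qP+P^\perp$.

Lemma 2, the identity $s\omega^2=ra/j$, and (2) give
$$s\|PF\|^2\le L^{-4},\qquad s\|F\|^2\le\frac{rad}{jM},\qquad s\|PH\|^2\le\frac{raM}{j},$$
$$s\|H\|^2\le\frac{ra(d+M)}j,\qquad s\|H\|_F^2\le\frac{radM}{j}.\tag{4}$$
Condition on a sketch satisfying all five bounds, which we refer to as (4). The iteration is linear with independent Gaussian inputs. All iterates are therefore centered Gaussians, and the columns are i.i.d.

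**Step 1: an energy inequality.** Fix $x\in\mathbb R^d$. Put $y_q=PR_q^\top x$ and $f_q=F^\top(P^\perp x+y_q)$. Then $y_{q+1}=y_q-\Sigma^{1/2}(\Sigma^{1/2}y_q+f_q)$. Expanding the square and using $\|\Sigma\|\le1$ gives
$$\|y_{q+1}\|^2\le\|y_q\|^2-\|\Sigma^{1/2}y_q\|^2+\|f_q\|^2 .$$
Let $\Phi$ be the maximum over $q\le s$ of $\|y_q\|^2+\sum_{i<q}\|\Sigma^{1/2}y_i\|^2$. Summing the inequality gives
$$\Phi\le\|Px\|^2+2s\|F^\top P^\perp x\|^2+2L^{-4}\Phi .$$
Hence, with $\Lambda=P+sP^\perp FF^\top P^\perp$,
$$R_qPR_q^\top+\sum_{i<q}R_i\Sigma R_i^\top\preceq4\Lambda\qquad(q\le s).\tag{5}$$
In particular, $\|PR_q\|=\|PR_qP\|\le2$.

**Step 2: the filter.** Let $Q=P(I-R_s)$ and $Q_0=I-(I-\Sigma)^s$. Telescoping gives
$$Q-Q_0=\sum_{i<s}PR_{s-1-i}\,PF\,\Sigma^{1/2}(I-\Sigma)^i .$$
Summing a geometric series in each eigenspace shows that $\sum_i\|\Sigma^{1/2}(I-\Sigma)^ix\|^2\le\|x\|^2$. By Cauchy–Schwarz, $\|Q-Q_0\|\le2\sqrt s\,\|PF\|\le2L^{-2}$. Since $\|Q_0\|\le1$ and $p\le L$,
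$$\|Q^i-Q_0^i\|\le(1+2L^{-2})^p-1\le1/5\qquad(i\le p).\tag{6}$$

**Step 3: the query noise.** In a pass started at $v$, the $q$-th iterate is $x_q=R_qv-z_q$, where $z_q$ is independent of $v$ and
$$\operatorname{Cov}(z_q)=\frac{\nu^2}{M^2}\sum_{i<q}R_i\widehat\Theta\widehat\Theta^\top R_i^\top .$$
We have $\widehat\Theta\widehat\Theta^\top\preceq3\big(M\Sigma+\|PH\|^2P+P^\perp HH^\top P^\perp\big)$. Define
$$\Omega=\lambda_0P^\perp+\frac{3s\nu^2}{M^2}P^\perp HH^\top P^\perp .$$
Using $R_iP^\perp=P^\perp$ together with (5), (4) and (2), we obtain
$$\operatorname{Cov}(z_q)\preceq12\lambda_0\Big(\frac{ra}M+\frac{r^2a^2}{jM}\Big)\Lambda+\Omega\preceq\lambda_0\Lambda+\Omega .\tag{7}$$

**Step 4: covariances of the iterates.** Let $v_i$ be the vector after $i$ passes, and let $z^{(i)}$ be the final noise term of pass $i$. Then
$$v_i=2(I-R_s)Pv_{i-1}+2z^{(i)},\qquad Pv_i=2QPv_{i-1}+2Pz^{(i)} .$$
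By (7), $\operatorname{Cov}(Pz^{(i)})\preceq\lambda_0P$. Unrolling the second recursion and using (6) gives $\operatorname{Cov}(Pv_i)\preceq C4^i\lambda_0P\preceq C\lambda P$.

By (5), $(I-R_s)P(I-R_s)^\top\preceq10\Lambda$. The first recursion then gives $\operatorname{Cov}(v_i)\preceq C(\lambda\Lambda+\Omega)$, which also holds for $i=0$. Both $\Lambda$ and $\Omega$ commute with $P$, so the same bound holds for $x_q=R_qPv+P^\perp v-z_q$. These constants do not depend on $c_0$.

The rank of $\Lambda$ is at most $2r$. Using (2), (4), $ja\le d$ and $r\le\min\{d,M\}$,
$$\lambda(\operatorname{tr}\Lambda+j\|\Lambda\|)\le\frac{c_0a}{d}(2r+j)\Big(1+\frac{rad}{jM}\Big)\le Cc_0,$$
$$\operatorname{tr}\Omega+j\|\Omega\|\le2c_0+3c_0r^2a^2\Big(\frac1{jM}+\frac1{M^2}+\frac1{dM}\Big)\le Cc_0 .$$
For small $c_0$, (F2) now gives the norm bounds in part 1.

The inner product of an iterate with $\theta_t$ has variance at most $C\lambda\le h^2/j$. It exceeds $h$ in absolute value with probability at most $2e^{-j/2}$. The sketch queries are covered by Lemma 2, since $\sqrt{L/d}\le h$. This proves part 1.

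**Step 5: the variance lower bound.** The vector $Pv_p$ equals $2^pQ^pv_0$ plus independent terms. For $x$ as in part 2, we therefore have $\operatorname{Var}(x^\top v_p)\ge\lambda\|(Q^p)^\top x\|^2$. On the range of $P_1$, the eigenvalues of $Q_0^p$ are at least $(1-e^{-L})^p\ge0.9$. By (6),
$$\|(Q^p)^\top x\|\ge0.9\|P_1x\|-0.2\|x\|\ge\|x\|/4 .\qquad∎$$

**Lemma 4.** Suppose the anchors have reward at least $(1-\alpha)b+\Delta$, and $\max\{\Delta,b\}\le h$. W.h.p., Level$(K)$ is feasible and safe, drops at most $M/L^2$ tasks, and gives every survivor an anchor of reward at least $\gamma$. It lasts at most $CL^{11}\Psi(T,K)/(M\Delta^2)$ rounds.

*Proof.* Feasibility and safety follow from part 1 of Lemma 3. By (F3), $\|\widehat z_t-V^\top\theta_t\|\le\gamma$. A survivor's anchor thus has norm at most 1 and reward at least $\|\widehat z_t\|-\gamma\ge\gamma$.

If $\|P_1\theta_t\|\ge\|\theta_t\|/2$, then part 2 of Lemma 3 and (F3) give
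$$\|V^\top\theta_t\|\ge\sqrt{j\lambda}/128=4\gamma,$$
so the task survives. Every other task has $\|(I-P_1)\theta_t\|^2\ge c$. On the other hand,
$$\|(I-P_1)\Theta\|_F^2\le MrL/s.\tag{8}$$
With $s=rL^4$, there are at most $CM/L^3\le M/L^2$ such tasks.

By maximality of $a$, the pair $(j/4,4a)$ is not admissible. Hence at least one of the following holds:
$$j<4L,\qquad j<4LrK/d,\qquad Mj^2<128L^4rK^2,\qquad Mj^3<128L^4r^2K^2 .$$
Together with $j\le K$, this gives
$$Mj^2\le CL^4\Psi(M,K)\le CL^4\Psi(T,K).\tag{9}$$
The precisions of each task sum to at most $CL^7j^2/h^2$. The bound on the duration follows from (1) and (9). ∎

**Lemma 5.** Suppose the anchors have reward at least $c_1$, and $\epsilon\le1$. W.h.p., Refine$(\epsilon)$ is feasible and safe and lasts $\widetilde O(D/(M\epsilon^2))$ rounds. The committed actions are safe, and their total regret per round is at most $CM\epsilon^2$.

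*Proof.* The queries are feasible by Lemma 3, and they are safe because $h=1$. The duration follows from part 3 of Lemma 3, (9), the length of the fresh sketch, and $\Psi(T,d)\le3D$. The last inequality uses
$$T^{1/3}(rd)^{4/3}=(rd^2)^{2/3}(r^2T)^{1/3}\le D.\tag{10}$$

The pair for $d$ satisfies $j\ge Lr$ and $j\lambda=c_0$. By part 2 of Lemma 3 and (F1), $P_1V$ maps onto the range of $P_1$ with least singular value at least $\sqrt{c_0}/8$. So there is a matrix $X$ with $P_1VX=P_1$ and $\|X\|\le C$. Consequently,
$$\Theta^\top=\Theta^\top VX+\Theta^\top(I-P_1)(I-VX).$$
By (8), the last term has squared Frobenius norm at most $CM\epsilon^2$.

Write $\widehat Z=\Theta^\top V+\Xi$. By (F2), $\|\Xi\|^2\le C\epsilon^2(M+j)/j$. Since $\Theta^\top V$ has rank at most $r'$, Weyl's inequality gives $\|(I-\Pi)\Theta^\top V\|\le2\|\Xi\|$. As $r'\le\min\{j,M\}$,
$$\|(I-\Pi)\Theta^\top V\|_F^2\le4r'\|\Xi\|^2\le CM\epsilon^2 .$$
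Therefore $\|\Theta(I-\Pi)\|_F^2\le CM\epsilon^2$.

The fresh sketch is independent of $\Pi$, so Lemma 2 gives $\|H\Pi\|_F^2\le r'\omega^2d=M\epsilon^2$. Combining the two bounds, $\|\widetilde\Theta-\Theta\|_F^2\le CM\epsilon^2$.

The regret of the arm $u_t$ is
$$\|\theta_t\|-u_t^\top\theta_t=\frac{\|\theta_t\|}2\Big\|u_t-\frac{\theta_t}{\|\theta_t\|}\Big\|^2\le C\|\widetilde\theta_t-\theta_t\|^2 .$$
W.h.p. the final query has error at most $1/64$. An accepted arm then has reward at least $1/64\ge b$. A rejected arm has regret at least $1/64$, so replacing it by the baseline increases its regret by at most a constant factor. ∎

### A. Proof of Theorem 1

**Reduction.** Fix $n\le N$ and draw $(i^\circ,t^\circ)$ uniformly from $[n]\times[T]$. Simulate the algorithm up to round $i^\circ$. If it proposes an action with $\rho>2\alpha$, stop before that round is played and output the action's direction $u=\zeta$. Otherwise output $u=\zeta_{i^\circ,t^\circ}$.

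Subtracting $(1-\rho)b$ from each observation and padding with zero vectors gives a procedure with $\varrho=2\alpha$. It has budget $E$ whenever $4\alpha^2n\le dE$.

Suppose the right side of (3) is at most $k/4$. Then with probability at least $0.8$, three things hold together: $\mathcal E$ occurs, $\max_tu^\top\theta_t\le b/2$, and the algorithm never violates the constraint.

On this event the simulation cannot have met a proposal with $\rho>2\alpha$. Such an action would earn at most $b-\rho b/2<(1-\alpha)b$. Hence $u=\zeta_{i^\circ,t^\circ}$ and $\mu_{i^\circ,t^\circ}\le b$. Averaging over $(i^\circ,t^\circ)$ gives $\mathbb E[\mathcal S\mathbf 1_{\mathcal E}]\ge0.8nT$. Some instance in $\mathcal E$ therefore has $\mathbb E\mathcal S\ge0.8nT$.

**Choice of the budget.** Let $C_2\ge1$ be at least four times the constant in (3). Put
$$\Psi_0=\Psi-T,\qquad c_2=\frac1{100C_2},\qquad E=\frac{c_2\Psi_0}{Tk}.$$
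Then $E\le c_2k$. If $\Psi\ge CT\ell^2$ for a large enough $C$, we also have $kE\ge4C_2^2\ell^2$.

Suppose, for a contradiction, that the right side of (3) exceeds $k/4$. With $x=m/r$, this gives
$$k\le C_2m,\qquad k\le C_2x(\ell+Ex).$$
If $Ex<\ell$, then $kE<2C_2\ell^2$, which is false. Hence $k\le2C_2Ex^2$.

Since $E\le c_2k$, we get $x^2\ge50$, so $m>3r$. Moreover,
$$m\ge k/C_2\ge\sqrt{kE/c_2}\,/C_2>3\ell .$$
The definition of $m$ now forces $m\le\min\{d,3ET/r\}$. Substituting into $k\le C_2m$ and $k\le2C_2Em^2/r^2$ yields
$$TkE\ge\frac{rk^2}{3C_2},\qquad (TkE)^3\ge\frac{T(rk)^4}{18C_2},\qquad TkE\ge\frac{T(rk/d)^2}{2C_2}.$$
Thus $TkE\ge\Psi_0/(54C_2)$, contradicting the choice of $E$.

The reduction therefore applies with $n=\min\{N,\lfloor dE/(4\alpha^2)\rfloor\}$. Since $dE/(4\alpha^2)=c_2\Psi_0/(4T\alpha^2b^2)\ge1$, this proves the bound without logarithms.

**The remaining case.** If $\Psi<CT\ell^2$, it suffices to prove a bound of order $\min\{NT,T/(\alpha b)^2\}$. Fix any instance and a task $t$, and let $\Theta'$ be obtained by negating $\theta_t$. Let $\tau$ be the first round in which the action of task $t$ satisfies $|\rho\zeta^\top\theta_t|>\alpha b$. That action is unsafe under $\Theta$ if the inner product is negative, and unsafe under $\Theta'$ if it is positive.

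Stop the record before the observations of round $\min\{\tau,n\}$. Its laws under $\Theta$ and $\Theta'$ have KL divergence at most $2n\alpha^2b^2$. By Pinsker's inequality,
$$\mathbb P_\Theta(\tau\le n)\le2\delta+\alpha b\sqrt n\le1/2\quad\text{for }n=\min\{N,\lfloor(4\alpha b)^{-2}\rfloor\}.$$
Before round $\tau$, the reward is at most $(1+\alpha)b<2b$. Summing over tasks gives $\mathbb E\mathcal S\ge nT/2$. ∎

### B. Proof of Theorem 2

Either $K_1\le4L$ or $K_1\le Ck$. In both cases $\Psi(T,K_1)\le CL^2\Psi$. By Lemma 4, each wave is safe and uses $\widetilde O(\Psi/(\alpha b)^2)$ plays of uncommitted tasks. At least half of those tasks then commit to an arm of reward at least $c_1\sqrt{K_1/d}\ge2b$. There are at most $1+\log_2T$ waves. ∎

### C. Proof of Theorem 3

**Upper bound.** At each level after the first, the current anchors earn at least $\gamma/2\ge2b$, and hence at least $b+\gamma/4$. Lemma 4 thus applies at every level. After Level$(d)$ the anchors earn at least $c_1$, so Lemma 5 applies. This proves safety.

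The regret is always at most $2NT$, so assume $D\le NT$. A wave has at most $L$ levels, so at least half its tasks remain active throughout. There are consequently at most $1+\log_2T$ waves. Counting the dropped tasks at most doubles the number of plays in a wave.

The first level uses $\widetilde O(\Psi/(\alpha b)^2)$ plays. At a later level, $K=dh^2$, $\Delta=c_1h/4$ and $b\le h\le1$. By (10),
$$\Psi(T,K)/\Delta^2\le C(T/b^2+D).$$
Refinement uses $\widetilde O(D/\epsilon^2)$ plays. Each play so far costs at most 2 in regret, and the committed actions cost at most $CNT\epsilon^2$ in total. With $\epsilon^2=\sqrt{D/(NT)}$, the sum is $\widetilde O(\Psi/(\alpha b)^2+\sqrt{DNT})$.

**Lower bound.** Since $\mathcal R\ge(1/16-2b)\mathcal S$, Theorem 1 gives the safety term. The other terms are the unconstrained rate of [6]. We check that they hold in the present model, following [17, Theorem 24.2].

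Write $z=\rho\zeta$ and $\bar\theta=\theta/\|\theta\|$. Since $b\le\|\theta\|/2$ and $1-\rho\le1-z^\top\bar\theta$, the regret of one play is at least $\|\theta\|\,\|z-\bar\theta\|^2/4$.

Consider a group of tasks with $n$ plays in total that share the parameter
$$\theta=\tfrac12\Big(e_1+\beta\sum_{i=2}^{q+1}\sigma_ie_i\Big),\qquad \sigma_i\in\{\pm1\},\qquad \beta^2=\min\Big\{\frac1q,\frac1{4\sqrt n}\Big\}.$$
Then $\bar\theta_i=\sigma_i\beta'$ for a fixed $\beta'\in[\beta/\sqrt2,\beta]$. Compare two instances that differ only in this group's $\sigma_i$. Let $U_\pm=\sum(z_i\mp\beta')^2$, summed over the group's plays, so that $U_++U_-\ge n\beta^2$.

Suppose both $\mathbb E_+U_+$ and $\mathbb E_-U_-$ were at most $n\beta^2/20$. The event $\{U_+<n\beta^2/2\}$ would then have probability at least $0.9$ under one instance and at most $0.1$ under the other. But the KL divergence would be
$$\frac{\beta^2}2\,\mathbb E_+\sum z_i^2\le2n\beta^4\le\frac18,$$
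contradicting Pinsker's inequality. Averaged over all signs, the group's regret is therefore at least $cqn\beta^2\ge c\min\{n,q\sqrt n\}$.

Apply this first to $r$ groups of nearly equal size with $q=d-1$, and then to $T$ single-task groups with $q=r-1$. Both families satisfy Assumption 1. They give the lower bounds $c\min\{NT,d\sqrt{rNT}\}$ and $c\min\{NT,rT\sqrt N\}$, respectively. ∎

### D. Proof of Theorem 4

Put $E=c_3r\sqrt{k/T}$ for a small constant $c_3$. With suitable constants in the hypothesis, $E\ge\ell$ and $ET\ge r^2$. Hence $m\le3ET/r$.

Suppose $4\alpha^2\mathcal G_1\le dE$. Stop at the first proposal with $\rho>2\alpha$, which occurs by round $\mathcal G_1+1$, and output its direction. This is a non-adaptive procedure with budget $E$. By Proposition 1, with probability at least $0.9$ the event $\mathcal E$ holds and
$$d\max_t(u^\top\theta_t)^2\le CE^2T/r^2=Cc_3^2k\le k/4 .$$
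The proposed action is then unsafe, contradicting $\delta$-safety. Therefore
$$\mathcal G_1T>\frac{dET}{4\alpha^2}=\frac{c_3\,rk^{3/2}\sqrt T}{4(\alpha b)^2}.\qquad∎$$
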